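\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{A Short Proof of Vanishing Incorrect Detection Probability for an Abrupt Change with Unknown Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential detection of one change among finitely many known probability density functions (PDFs) is considered, with neither the initial nor the final PDF given. The main theorem of Falt and Blostein on this problem states that, in the large change-time regime, their minimum-risk test selects a wrong initial state with vanishing probability. A short, self-contained proof is given in which (i) a single Bhattacharyya bound replaces the calculation of expected risks, (ii) the convergence is shown to be exponential, and (iii) the equal-energy and finite-variance assumptions, and the upper bounds on the cost parameters, are not needed. A separate argument extends the conclusion to declared change times that grow arbitrarily slowly.
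\end{abstract}

\section{Introduction}

Suppose that independent observations $X_1,X_2,\dots$ arrive one at a time, each drawn from one of $D\geq2$ known, distinct PDFs $f_0,\dots,f_{D-1}$. The PDF changes at most once, at an unknown time $m$. A detector has to announce the change and name the PDFs before and after it. Since it is not told the initial PDF, it can name the wrong one. This error is called \emph{incorrect detection}.

For a known initial state, the classical procedures are those of Page \cite{Page1954} and Shiryaev \cite{Shiryaev1963}. An exponential penalty for delay is studied in \cite{Poor1998}, and the choice among several final states in \cite{Dayanik,Warner}. Unknown pre-change parameters are treated in \cite{Mei}. In \cite{Saha}, both distributions are unknown members of one class, and false alarms and delay are controlled. These works concern tests other than the one studied here.

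Falt and Blostein \cite{FB} proposed a Bayesian test with exponential costs, of base $a$ for delay and base $c$ for incorrect detection. Earlier stages of their work are \cite{Falt2014,Falt2016,Falt17}. Theorem~1 of \cite{FB} assumes that the PDFs have finite variances and equal energies $\int f_r^2$, and that
\begin{equation}\label{old}
1<a<d_{min},\qquad 1<c<d_{min},\qquad\mbox{where}\quad d_{min}=\min_{r\neq r'}\frac{\int f_r^2}{\int f_rf_{r'}}.
\end{equation}
It states that the probability of incorrect detection tends to zero in the \emph{large change-time regime}, in which the sample size $n$ grows and the true and hypothesized change times stay within a bounded distance of $n$. The argument expands a likelihood-weighted expected risk into more than a dozen geometric sums, controls their ratios by one lemma, and removes the weight by a second. We know of no other approach to this theorem.

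In the proof below, no expected risk is computed. As in \cite{FB}, incorrect risks are compared with a correct one. Measured in units of the posterior probability of the true hypothesis, every incorrect risk in the regime is at least of order $c^n$, because one of its terms is. It therefore suffices to find one correct risk of smaller order, and there is no need to show that it is bounded. The only tool is the Bhattacharyya bound \cite{Bhattacharyya,Kailath}, applied after taking the square root of a sum term by term. This device is standard in coding theory \cite{Gallager} and in posterior consistency \cite{Walker}. Our contribution is the reduction to it, and in particular the choice of the hypothesis used for comparison.

Section~\ref{sec-model} recalls the test. Section~\ref{sec-bounds} proves Theorem~1 of \cite{FB} in a stronger form and then states an extension. Section~\ref{sec-example} discusses the Gaussian case. The second theorem of \cite{FB}, on tuning the initial state uncertainty cost, is a separate result and is not treated here.

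\section{The Minimum-Risk Test: Bayes Formulation}\label{sec-model}

Let $\cS=\{0,\dots,D-1\}$. We write a hypothesis at time $n$ as a word $h=h_1\cdots h_n$ over $\cS$, meaning that $X_i\sim f_{h_i}$, and use exponents for repeated letters. The hypothesis of no change from state $j$ is $j^n$. The hypothesis of a change from $j$ to $k\neq j$ at time $m$, $1<m\leq n$, is $j^{m-1}k^{n-m+1}$. These words form a set $\cH_n$ with
\[
|\cH_n|=D+(n-1)D(D-1)\leq D^2n.
\]
Let $d(g,h)$ be the number of positions at which $g$ and $h$ differ.

Fix $a,c>1$ and $0\leq b,\tau<\infty$. In this notation the cost of choosing $g$ when $h$ is true \cite[Eqs.~(11)--(14)]{FB} is
\begin{equation}\label{cost}
L(g,h)=\begin{cases}
0 & \mbox{if } g=h,\\
c^{d(g,h)} & \mbox{if } g_1\neq h_1,\\
a^{t-s} & \mbox{if } g=j^tk^{n-t},\ h=j^sk^{n-s},\ j\neq k,\ 1\leq s<t\leq n,\\
b & \mbox{otherwise.}
\end{cases}
\end{equation}
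The prior on $\cH_n$ is uniform, so the posterior probability $\pi_n(h)$ is proportional to $\prod_{i\leq n}f_{h_i}(X_i)$. The posterior risk of $g$ is
\begin{equation}\label{risk}
R_n(g)=\sum_{h\in\cH_n}L(g,h)\,\pi_n(h)+\tau U(g).
\end{equation}
The last term is the initial state uncertainty risk. For a no-change hypothesis, $U(g)=0$. Otherwise $U(g)$ is the posterior probability that the state is not $g_1$, computed from the samples preceding the change in $g$. We use only that $0\leq U(g)\leq1$.

The test \cite[Eq.~(10)]{FB} stops as soon as some change hypothesis has smaller risk than all no-change hypotheses, and it then declares a minimizer of $R_n$.

\section{Bounds on Incorrect Detection}\label{sec-bounds}

\subsection{Likelihood Ratios}

Let $h^*\in\cH_n$ be the true hypothesis, under which all probabilities are taken. For $r\neq r'$ we have $1-\int\sqrt{f_rf_{r'}}=\frac12\int(\sqrt{f_r}-\sqrt{f_{r'}})^2>0$. We may therefore fix $0<\rho<1$ such that
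\begin{equation}\label{rho}
\int\sqrt{f_rf_{r'}}\leq\rho\qquad\mbox{for all } r\neq r'.
\end{equation}
For a word $w$ of length $s\leq n$, let $d(w,h^*)$ count the disagreements in the first $s$ positions, and let
\[
\Lambda(w)=\prod_{i=1}^{s}\frac{f_{w_i}(X_i)}{f_{h^*_i}(X_i)}.
\]
Almost surely the denominators are positive, so that $\pi_n(h^*)>0$ and $\pi_n(h)=\Lambda(h)\pi_n(h^*)$ for $h\in\cH_n$.

\begin{lemma}\label{lemma1}
For any finite collection of such words $w$ and any constants $\alpha_w\geq0$,
\[
P\Big(\sum_w\alpha_w\Lambda(w)\geq1\Big)\leq\sum_w\sqrt{\alpha_w}\,\rho^{d(w,h^*)}.
\]
\end{lemma}

\noindent Proof: See Appendix~A.

\subsection{Incorrect Detection for Large Change Times}

Fix an integer $K\geq0$, and let $j$ be the true initial state. The regime of \cite[Sec.~III-B]{FB} is that $n-m<K$, or that no change has occurred yet. Equivalently,
\begin{equation}\label{regime}
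h^*_1=\cdots=h^*_{n-K}=j.
\end{equation}
An incorrect detection in this regime declares an initial state $p\neq j$ and a change time $l$ with $n-l<K$. The declared hypothesis then lies in
\[
\cW_n=\{g\in\cH_n:\ g_i\neq j\mbox{ for all } i\leq n-K\}.
\]
The following theorem compares all of these hypotheses at once with the best hypothesis of a change from $j$ to a prescribed state $k$, for example the true final state. It contains Theorem~1 of \cite{FB}.

\begin{theorem}\label{theorem1}
Let $a,c>1$ and $0\leq b,\tau<\infty$. There are $C<\infty$ and $0<\gamma<1$, depending only on $a,b,c,\tau,D,\rho,K$, such that for all $n>\max(K,1)$, all $h^*$ satisfying (\ref{regime}) and all $k\neq j$,
\begin{equation}\label{main}
P\Big(\min_{g\in\cW_n}R_n(g)\leq\min_{1\leq t<n}R_n(j^tk^{n-t})\Big)\leq C\gamma^n.
\end{equation}
In particular, the probability of incorrect detection in the large change-time regime tends to zero exponentially in $n$.
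\end{theorem}

\begin{proof}
Choose $0<\epsilon<1$ with $a^\epsilon<c$, and put $t=\lfloor\epsilon n\rfloor$ and $v=j^tk^{n-t}$. By enlarging $C$, we may take $n$ so large that $1\leq t\leq n-K$.

For $g\in\cW_n$, keeping only the term $h=h^*$ in (\ref{risk}) gives $R_n(g)\geq c^{n-K}\pi_n(h^*)$. Also, $R_n(v)\leq\sum_h(L(v,h)+\tau)\pi_n(h)$. Dividing by $\pi_n(h^*)$, we see that the event in (\ref{main}) implies
\begin{equation}\label{event}
\sum_{h\in\cH_n}\big(L(v,h)+\tau\big)\Lambda(h)\geq c^{n-K}.
\end{equation}

Suppose that exactly $\nu$ of the first $t$ letters of $h$ differ from $j$. Both $h^*$ and $v$ begin with $j^t$, so $d(h,h^*)\geq\nu$ and $d(v,h)\leq n-t+\nu$. By (\ref{cost}), $L(v,h)\leq c^{n-t+\nu}+a^t+b$. With $\theta=\max(1/c,\rho^2)<1$ we have $c^{-(t-\nu)}\rho^{2\nu}\leq\theta^t$, and hence
\[
\big(L(v,h)+\tau\big)\rho^{2d(h,h^*)}\leq c^n\theta^t+a^t+b+\tau.
\]
By Lemma~\ref{lemma1}, the probability of (\ref{event}) is at most
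\[
D^2n\,c^{K/2}\Big(\theta^t+\frac{a^t+b+\tau}{c^n}\Big)^{1/2}.
\]
This decays exponentially in $n$, since $\theta<1$ and $1<a^\epsilon<c$.
\end{proof}

\begin{remark}
The change in $v$ is placed late enough to lower the $c$-costs by an exponential factor, and early enough to keep the delay costs far below $c^n$. This is why no upper bound on $a$ or $c$ is needed.
\end{remark}

\begin{remark}
The bound (\ref{main}) is summable. For a change at time $m\leq\infty$ and $N>\max(K,1)$, the probability that a member of $\cW_n$ minimizes the risk at \emph{any} time $n$ with $N\leq n<m+K$ is at most $C\gamma^N/(1-\gamma)$.
\end{remark}

\begin{remark}\label{rem-rec}
Like Theorem~1 of \cite{FB}, Theorem~\ref{theorem1} concerns the exact minimum-risk rule. The recursive implementation in \cite{FB} stores the no-change risks and only a few others. If $a\rho^2<c$, and in particular if $a\leq c$, the proof also works with the stored hypothesis $v=j^n$. Indeed, with $A=\max(a,c)$ and $\nu=d(h,j^n)$, we have $L(j^n,h)\leq A^\nu$ and $d(h,h^*)\geq\nu-K$. Thus $L(j^n,h)\rho^{2d(h,h^*)}\leq\rho^{-2K}\max(1,A\rho^2)^n$, where $\max(1,A\rho^2)<c$.
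\end{remark}

\subsection{Incorrect Detection for Slowly Growing Declared Change Times}

In \cite[Sec.~III-C]{FB} the regime is described more loosely, by saying that the tracked change times grow with $n$. The probability of incorrect detection vanishes under this reading as well, whatever the rate of growth.

\begin{theorem}\label{theorem2}
Under the conditions of Theorem~\ref{theorem1}, there are $C'<\infty$ and $0<\beta<1$, depending on the same parameters, such that for $2\leq N\leq n$,
\[
P\big(\mbox{some minimizer of $R_n$ begins with $p^N$ for some $p\neq j$}\big)\leq C'\beta^N.
\]
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

\section{Gaussian Example and Discussion}\label{sec-example}

Take $D=2$, $f_0=\mathcal{N}(0,\sigma^2)$ and $f_1=\mathcal{N}(\mu,\sigma^2)$ with $\mu>0$, the pair simulated in \cite{FB}. Here one may take $\rho=\exp(-\mu^2/(8\sigma^2))$, and $d_{min}=\rho^{-2}$. Remark~\ref{rem-rec} therefore covers all parameters allowed by (\ref{old}).

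The example shows that some restriction on the declared change time is necessary. Let $j=0$ and $m\geq3$. As $X_1\to+\infty$ and $X_2\to-\infty$, the risks at time $2$ of the words $10$, $11$, $00$ and $01$ tend to $0$, $a$, $c$ and $c^2+\tau$, respectively. The test thus stops at time $2$ with the wrong initial state with a positive probability that does not depend on $m$. This agrees with the error floor observed in \cite{FB}.

The example also gives a reason to avoid expected risks. The proof of Lemma~2 in \cite{FB} uses a finite variance for $1/\bar f(X_1,\dots,X_n)$, where $\bar f$ is the average of the likelihoods over $\cH_n$. For the Gaussian pair, even the mean is infinite. It is the integral over $\mathbb{R}^n$ of the likelihood of $h^*$ divided by $\bar f$, and this ratio is at least $1$ on the orthant where every $x_i$ favours $h^*_i$. The square-root moments in Lemma~\ref{lemma1} are always at most $1$.

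\section{Conclusions and Future Work}

The vanishing of the incorrect detection probability of the Falt--Blostein test has been derived from one comparison of risks and one Bhattacharyya bound. The rate is exponential, and the result holds for any distinct PDFs and all $a,c>1$. For this theorem, that provides the extension beyond equal-energy PDFs which was left open in \cite{FB}. The exponents have not been optimized, and their exact values remain to be determined.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lemma1}:}
\begin{proof}
By independence and (\ref{rho}), $\mathbb{E}\sqrt{\Lambda(w)}=\prod_i\int\sqrt{f_{w_i}f_{h^*_i}}\leq\rho^{d(w,h^*)}$. If $\sum_w\alpha_w\Lambda(w)\geq1$, then $\sum_w\sqrt{\alpha_w\Lambda(w)}\geq1$. Apply Markov's inequality to the latter sum.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem2}:}
\begin{proof}
By Theorem~\ref{theorem1}, minimizers in $\cW_n$ contribute at most $C\gamma^N$. The remaining candidates are $g=p^sj^{n-s}$ with $p\neq j$ and $N\leq s<n-K$. We compare such a $g$ with $g'=p\,j^{n-1}$. Write $\Delta(h)=L(g,h)-L(g',h)$.

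If $h_1=p$, then $\Delta(h)\geq-b$, because $g'$ has the earliest possible change and incurs no delay cost. If $h_1\neq p$, then $\Delta(h)=c^{d(g,h)}-c^{d(g',h)}$, and $d(g,h)-d(g',h)$ is the number of $j$'s minus the number of $p$'s among $h_2,\dots,h_s$. Let $u=j^sp^{n-s}$, which differs from $h^*$ since $h^*_{s+1}=j$. Then
\[
\Delta(h^*)\geq c^s-c,\qquad\Delta(u)=c^n-c^{n-s+1}\geq(1-1/c)\,c^n.
\]

Suppose that $h_1\neq p$ and $\Delta(h)<0$. Then $h_2,\dots,h_s$ contain more $p$'s than $j$'s. Hence $h=w\,p^{n-s}$, where $w=r^ip^{s-i}$ for some $r\neq p$ and $1\leq i<s$, and $d(w,h^*)\geq s/2$. The set $\cB$ of these prefixes $w$ has fewer than $Ds$ elements. For each such $h$, $\Delta(h)\geq-c^n$ and $\pi_n(h)=\Lambda(w)\pi_n(u)$. Discarding the other nonnegative terms, we obtain
\[
R_n(g)-R_n(g')\geq\Big[(c^s-c)\,\pi_n(h^*)-b-\tau\Big]+c^n\pi_n(u)\Big[1-\frac1c-\sum_{w\in\cB}\Lambda(w)\Big].
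\]
If $g$ is a minimizer, at least one bracket is nonpositive. Since $1/\pi_n(h^*)=\sum_{h\in\cH_n}\Lambda(h)$, Lemma~\ref{lemma1} applies to both brackets and gives
\begin{equation}\label{single}
P(g\mbox{ minimizes }R_n)\leq\sqrt{\frac{b+\tau}{c^s-c}}\;\sum_{h\in\cH_n}\rho^{d(h,h^*)}+\frac{Ds\,\rho^{s/2}}{\sqrt{1-1/c}}.
\end{equation}

The number of hypotheses at distance $\nu$ from $j^n$ is $1$ for $\nu=0$, is $2(D-1)$ for $0<\nu<n$, and is at most $D^2n$ for $\nu=n$. In each case it is at most $D^2(\nu+1)$. As $d(h,h^*)\geq d(h,j^n)-K$, the sum in (\ref{single}) is at most $D^2\rho^{-K}(1-\rho)^{-2}$. The right side of (\ref{single}) therefore decays exponentially in $s$, uniformly in $n$. Summing over $p\neq j$ and $s\geq N$ completes the proof.
\end{proof}

\end{document}
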